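# Why Spectral Descent Leads Early on Imbalanced Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gradient descent, the idealized update behind Muon and Shampoo, replaces the gradient by its polar factor. Vasudeva et al. (2025) proved that, on a class-imbalanced Gaussian mixture, its flow leads gradient flow in minority-class and balanced loss by a margin linear in time. They proved the same against normalized gradient flow. We obtain both theorems, with larger margins, from one inequality. The simplification is that the Euclidean flows need not be solved or diagonalized: for any data distribution, the weight vector of a class grows at a speed bounded in proportion to its prior. The spectral flow, meanwhile, follows a straight line, so the losses can be compared directly. We also treat the complete versions in the appendix of that paper. One clause there is false as printed, and we prove it in exactly the cases where it is true.

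## 1 Introduction

Muon (Jordan et al., 2024) and Shampoo (Gupta et al., 2018) update each weight matrix as a whole. With momentum and accumulation switched off, their exact forms both become spectral gradient descent (SpecGD), which sets every nonzero singular value of the gradient to one (Carlson et al., 2015; Bernstein & Newhouse, 2024). Rare classes contribute little to the gradient, so they stand to gain from this rescaling.

Vasudeva et al. (2025) made this precise for a linear model under squared loss. Their main result, Theorem 1, states that spectral gradient flow (SpecGF) leads gradient flow (GF) by a margin linear in time until it has fitted the rarest class. Their Theorem 2 does the same for normalized gradient flow (NGF).

Their proof diagonalizes the moment matrices jointly and derives the GF and SpecGF trajectories in closed form. It then writes each loss gap in terms of singular values, differentiates it, bounds the resulting terms, and integrates. This is done four times, once for each pair of loss and baseline. We know of no other proof (App. B reviews later work). This raises the question: **how much does one need to know about the trajectories in order to compare them?**

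**One Inequality for All Four Gaps.** About the Euclidean flows, one needs only an upper bound on the norm of each row. That bound follows from Cauchy–Schwarz and the positive semidefiniteness of the input second-moment matrix. It gives a single inequality, Eq. (4), valid for every class and for both baselines. Table 1 lists the steps this removes.

| | Vasudeva et al. (2025) | This paper |
|---|---|---|
| Euclidean flows | Diagonal dynamics, with GF solved exactly | One row-norm bound, for arbitrary data |
| Quadratic part of the Euclidean loss | Expanded in singular values | Dropped, being nonnegative |
| Loss gap | Differentiated, split, bounded, integrated | One subtraction |
| Two losses and two baselines | Four calculations | Substitutions into Eq. (4) |

*Table 1: The two proofs. Both use that the class means are eigenvectors of the second-moment matrix.*

**The Complete Versions.** The appendix of Vasudeva et al. (2025) states four bounds under weaker hypotheses. Three follow at once from Eq. (4). The fourth, the minority-class bound against GF, lacks a hypothesis and has a counterexample. In App. A we prove it under an added condition that is both necessary and sufficient. The theorems in their main text are unaffected.

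Two ingredients are theirs and are proved again here: the straight initial segment of SpecGF, and the lower bound on the gradient norm used for NGF. The idea that class frequency controls the size of Euclidean updates is much older (Anand et al., 1993; see also Kunstner et al., 2024).

## 2 Linear Model under Class Imbalance

**Notation.** For $W\in\mathbb R^{k\times d}$, let $w_c\in\mathbb R^d$ be its $c$-th row. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. If $G=UDV^\top$ is a truncated SVD, then $\operatorname{polar}(G):=UV^\top$.

**Data Model.** There are $k\ge2$ classes, and for some $\mu,\sigma>0$,

$$
\Pr(y=c)=p_c>0,\qquad x\mid y\sim\mathcal N(\boldsymbol\mu_y,\sigma^2I_d),\qquad \boldsymbol\mu_1,\dots,\boldsymbol\mu_k\ \text{orthogonal, each of norm }\mu. \tag{DM}
$$

Let $m$ and $M$ be classes of smallest and largest prior, and let $\mathsf{SNR}:=\mu^2/\sigma^2$. Since $\Sigma:=\mathbb E[xx^\top]=\sum_cp_c\boldsymbol\mu_c\boldsymbol\mu_c^\top+\sigma^2I_d$, we have $\Sigma\boldsymbol\mu_c=\lambda_c\boldsymbol\mu_c$ with $\lambda_c:=\mu^2p_c+\sigma^2$. Define

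$$
t^\star:=\frac{\mu p_m}{\lambda_m}=\min_c\frac{\mu p_c}{\lambda_c},
\qquad
\theta:=\frac{(\mu^2+k\sigma^2)\,t^\star}{\mu}=\frac{\mathsf{SNR}+k}{\mathsf{SNR}+1/p_m}.
$$

The horizon $t^\star$ is the one used by Vasudeva et al. (2025).

**Losses and Flows.** The loss of class $c$ is $\mathcal L_c(W):=\frac12\mathbb E_c\|e_c-Wx\|^2$, where $e_c$ is the one-hot label and $\mathbb E_c$ conditions on $y=c$. The training loss is $\mathcal L:=\sum_cp_c\mathcal L_c$, and the balanced loss is $\mathcal L_{\rm bal}:=\frac1k\sum_c\mathcal L_c$. Let $g_c$ be the $c$-th row of $G(W):=-\nabla\mathcal L(W)=\mathbb E[(e_y-Wx)x^\top]$. Then

$$
\mathcal L_c(W)=\tfrac12-\langle w_c,\boldsymbol\mu_c\rangle+\tfrac12\mathbb E_c\|Wx\|^2, \tag{1}
$$

$$
g_c=p_c\boldsymbol\mu_c-\Sigma w_c. \tag{2}
$$

Both identities hold for any distribution with finite second moments, priors $p_c$ and class means $\boldsymbol\mu_c$. The three flows start at $W(0)=0$ and obey

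$$
\text{GF: }\dot W=G(W),\qquad \text{NGF: }\dot W=\frac{G(W)}{\|G(W)\|_F},\qquad \text{SpecGF: }\dot W=\operatorname{polar}(G(W)).
$$

We write $\mathcal L_c^{\rm GF}(t)$, and so on, for the losses along them.

### 2.1 Theoretical Analysis

**Progress of the Flows.** The first statement covers GF and NGF together. It uses nothing from (DM) except $\|\boldsymbol\mu_c\|\le\mu$.

**Lemma 2.1.** *Suppose $W(0)=0$ and $\dot W=\gamma(t)\,G(W)$ on $[0,T]$, where $0\le\gamma(t)\le\Gamma$. Then for every class $c$ and every $t\in[0,T]$,*

$$
\|w_c(t)\|\le\Gamma\mu p_c\,t
\qquad\text{and}\qquad
\mathcal L_c(W(t))\ge\tfrac12-\Gamma\mu^2p_c\,t.
$$

SpecGF, in contrast, initially ignores the priors. Let $Q\in\mathbb R^{k\times d}$ have rows $\boldsymbol\mu_c/\mu$, so that $QQ^\top=I_k$.

**Proposition 1.** *Under (DM), SpecGF satisfies $W(t)=tQ$ on $[0,t^\star]$. On this interval, for every class $c$,*

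$$
\mathcal L_c^{\rm Spec}(t)=\tfrac12-\mu t\Big(1-\frac{\theta}{2}\cdot\frac{t}{t^\star}\Big). \tag{3}
$$

**SpecGF against GF and NGF.** The next two statements are Theorems 1 and 2 of Vasudeva et al. (2025), with larger margins. Their Theorem 1 also assumes $\mu\ge1$, and gives $\mu t/4$ for the minority class and $\mu t/2$ for the balanced loss. Their Theorem 2 gives $\mu t/2$ for both.

**Theorem 1.** *Under (DM), let $k\ge3\mu$ and $p_m\le\frac1{5\mathsf{SNR}+6k}$. Then for all $t\in(0,t^\star]$,*

$$
\mathcal L_m^{\rm GF}(t)-\mathcal L_m^{\rm Spec}(t)\ge\tfrac7{12}\mu t,
\qquad
\mathcal L_{\rm bal}^{\rm GF}(t)-\mathcal L_{\rm bal}^{\rm Spec}(t)\ge\tfrac7{12}\mu t.
$$

**Theorem 2.** *Under (DM), let $k(p_M-p_m)\ge9$ and $p_m\le\frac1{2\mathsf{SNR}+4k}$. Then for all $t\in(0,t^\star]$,*

$$
\mathcal L_m^{\rm NGF}(t)-\mathcal L_m^{\rm Spec}(t)\ge\tfrac23\mu t,
\qquad
\mathcal L_{\rm bal}^{\rm NGF}(t)-\mathcal L_{\rm bal}^{\rm Spec}(t)\ge\tfrac23\mu t.
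$$

The proofs are short enough to give here in full.

**Proof of Lemma 2.1.** Wherever $w_c\ne0$, Eq. (2), Cauchy–Schwarz and $\Sigma\succeq0$ give

$$
\frac{d}{dt}\|w_c\|=\gamma\,\frac{p_c\langle w_c,\boldsymbol\mu_c\rangle-w_c^\top\Sigma w_c}{\|w_c\|}\le\Gamma\mu p_c.
$$

Integrating from the last zero of $w_c$ in $[0,t]$ gives the first bound. The second follows because $\mathcal L_c\ge\frac12-\mu\|w_c\|$ by (1). ∎

**Proof of Proposition 1.** By (2), $G(tQ)=\operatorname{diag}(\mu p_c-t\lambda_c)\,Q$. For $t<t^\star$ the diagonal entries are positive, so this is a truncated SVD with $U=I_k$ and $V^\top=Q$. Its polar factor is $Q$, and hence $tQ$ solves the flow.

The map $\operatorname{polar}(G)=(GG^\top)^{-1/2}G$ is smooth on matrices of rank $k$. The solution is therefore unique for $t<t^\star$, and continuity covers $t=t^\star$. Finally, (1) gives $\mathcal L_c(tQ)=\frac12-\mu t+\frac12(\mu^2+k\sigma^2)t^2$, which is (3). ∎

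Subtracting (3) from the bound of Lemma 2.1 shows that any flow covered by the lemma on $[0,t^\star]$ satisfies

$$
\boxed{\ \mathcal L_c(W(t))-\mathcal L_c^{\rm Spec}(t)\ \ge\ \mu t\Big(1-\frac\theta2-\Gamma\mu p_c\Big),\qquad 0\le t\le t^\star.\ } \tag{4}
$$

Averaging over $c$ gives the same bound for the balanced loss, with $1/k$ in place of $p_c$. Since $p_m\le1/k$, the minority and balanced gaps are both at least $\mu t\,(1-\theta/2-\Gamma\mu/k)$.

**Proof of Theorem 1.** For GF, $\Gamma=1$. The hypotheses say that $\theta\le\frac16$ and $\mu/k\le\frac13$, and $1-\frac1{12}-\frac13=\frac7{12}$. ∎

**Proof of Theorem 2.** Let $\rho:=(1+p_m\mathsf{SNR})/(p_M-p_m)$. On the ball $\|W\|_F\le t^\star$, Eq. (2) gives

$$
\|G(W)\|_F\ \ge\ \langle g_M,\boldsymbol\mu_M/\mu\rangle\ \ge\ \mu p_M-\lambda_Mt^\star\ =\ \mu/\rho\ >\ 0. \tag{5}
$$

NGF has unit speed, so it is well defined and stays in this ball up to time $t^\star$. Thus (4) applies with $\Gamma\mu=\rho$. The hypotheses give $\theta\le\frac13$ and $p_m\mathsf{SNR}\le\frac12$, so $\rho/k\le\frac{3/2}{9}=\frac16$. Finally, $1-\frac16-\frac16=\frac23$. ∎

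### 2.2 Effect of a Finite Step Size

The argument also applies to the discrete algorithms. A Euclidean step of size $\eta$ maps $w_c$ to $(I-\eta\gamma\Sigma)w_c+\eta\gamma p_c\boldsymbol\mu_c$. The largest eigenvalue of $\Sigma$ is $\lambda_M$. So if $\eta\Gamma\lambda_M\le2$, each step increases $\|w_c\|$ by at most $\eta\Gamma\mu p_c$.

By induction, for $n\eta\le t^\star$ the $n$-th SpecGD iterate is $n\eta Q$, and the $n$-th normalized iterate lies in the ball of (5). Under this step-size condition, Eq. (4) and Theorems 1 and 2 therefore hold at all times $t=n\eta\le t^\star$.

## 3 Discussion and Outlook

Eq. (4) separates three effects. SpecGF lowers every class loss at the initial rate $\mu$. Curvature costs it at most a fraction $\theta/2$ of that progress. A Euclidean flow achieves at most a fraction $\Gamma\mu p_c$ on class $c$. The hypotheses of the theorems make these two fractions small.

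The proof also shows where the data model matters. Only the first two class-conditional moments enter, so Gaussianity plays no role. In Theorem 1, orthogonal means and isotropic noise are needed only on the spectral side. An extension to other data would have to replace Proposition 1, but could keep Lemma 2.1 unchanged.

# Appendix

## A Proofs of the Complete Versions

### A.1 Complete Version of Theorem 1

Theorem 3 of Vasudeva et al. (2025) asserts a minority gap of at least $\mu t/4$ whenever $\mu\ge1$ and $p_m\le1/(3\mathsf{SNR}+4k)$. Its proof uses $\mu p_m\le\frac12$, which these hypotheses do not imply.

Some such condition is needed. GF has $W(t)=tG(0)+O(t^2)$, so (1)–(3) give

$$
\mathcal L_m^{\rm GF}(t)-\mathcal L_m^{\rm Spec}(t)=\mu t\,(1-\mu p_m)+O(t^2)\qquad\text{as }t\downarrow0. \tag{6}
$$

Take $k=d=2$, $\mu=\sigma=40$ and $p_m=\frac1{20}$. The hypotheses hold, since $\mathsf{SNR}=1$ and $\frac1{20}\le\frac1{11}$. But $\mu p_m=2$, so the gap is negative for small $t$.

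Part (b) below gives the exact repair. Neither part requires $\mu\ge1$.

**Theorem 3.** *Assume (DM).*

*(a) If $p_m\le\frac{k-2\mu}{2\mu\mathsf{SNR}+k\mathsf{SNR}+2k^2}$, then $\mathcal L_{\rm bal}^{\rm GF}(t)-\mathcal L_{\rm bal}^{\rm Spec}(t)\ge\mu t/2$ for all $t\in(0,t^\star]$.*

*(b) Let $p_m\le\frac1{3\mathsf{SNR}+4k}$. Then $\mathcal L_m^{\rm GF}(t)-\mathcal L_m^{\rm Spec}(t)\ge\mu t/4$ for all $t\in(0,t^\star]$ if and only if $\mu p_m\le\frac34$.*

*Proof.* (a) The hypothesis forces $k>2\mu$ and gives

$$
\mathsf{SNR}+\frac1{p_m}\ \ge\ \frac{2k(\mathsf{SNR}+k)}{k-2\mu}.
$$

This says $\theta+\mu/k\le\frac12$. Apply the averaged form of (4) with $\Gamma=1$.

(b) The hypothesis says $\theta\le\frac14$. Necessity follows from (6). For sufficiency, Eq. (4) already covers $\mu p_m\le\frac58$, and so every case reached by the original argument.

To reach $\frac34$, note from (2) that GF has $w_m(t)=t^\star(1-e^{-\lambda_mt})\,\boldsymbol\mu_m/\mu$. Put $u:=t/t^\star\in(0,1]$, so that $\lambda_mt=\mu p_mu\le\frac34u$. Since $1-e^{-z}\le z-z^2/3$ on $[0,1]$,

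$$
\|w_m(t)\|\le t^\star\big(1-e^{-3u/4}\big)\le t\big(\tfrac34-\tfrac3{16}u\big).
$$

By (1) and (3), the gap is at least $\mu t\,\big(1-\frac u8-\frac34+\frac3{16}u\big)\ge\mu t/4$. ∎

### A.2 Complete Version of Theorem 2

The following contains Theorem 4 of Vasudeva et al. (2025).

**Theorem 4.** *Assume (DM) and $p_m<\frac1{\mathsf{SNR}+2k}$. Consider the condition*

$$
p_M-p_m\ \ge\ \frac{2q\,(1+p_m\mathsf{SNR})^2}{1-p_m(\mathsf{SNR}+2k)}. \tag{7}
$$

*(a) If (7) holds with $q=p_m$, then $\mathcal L_m^{\rm NGF}(t)-\mathcal L_m^{\rm Spec}(t)\ge\mu t/2$ for all $t\in(0,t^\star]$.*

*(b) If (7) holds with $q=1/k$, then $\mathcal L_{\rm bal}^{\rm NGF}(t)-\mathcal L_{\rm bal}^{\rm Spec}(t)\ge\mu t/2$ for all $t\in(0,t^\star]$.*

*Proof.* Condition (7) implies $p_M>p_m$, which is all that (5) requires. So (4) holds with $\Gamma\mu=\rho$, and the relevant gap is at least $\mu t\,(1-\theta/2-\rho q)$. Since

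$$
1-2\theta=\frac{1-p_m(\mathsf{SNR}+2k)}{1+p_m\mathsf{SNR}}>0,
$$

condition (7) says $\theta+\rho q\le\frac12$. Both claims follow. ∎

### A.3 Monotonicity of the Gaps

The original proofs also bound the derivatives of the gaps, although the displayed conclusions do not include this. Such bounds can be recovered as follows.

For GF or NGF, put $\tau(t):=\int_0^t\gamma$. By (2), $w_j(t)=\frac{p_j}{\lambda_j}(1-e^{-\lambda_j\tau(t)})\,\boldsymbol\mu_j$ for every $j$. Hence the quadratic term of (1) is nondecreasing, and $\frac d{dt}\langle w_c,\boldsymbol\mu_c\rangle\le\Gamma\mu^2p_c$. By (3), the gap for class $c$ has derivative at least $\mu(1-\theta-\Gamma\mu p_c)$ on $(0,t^\star)$.

For the gaps in Theorems 1, 2, 3(a) and 4, this gives a derivative of at least $\mu/2$. In Theorem 3(b) it gives at least $\mu(\frac34-\mu p_m)$.

## B Related Work

**Spectral Optimizers on Imbalanced Data.** The closest work is Vasudeva et al. (2025), to whom the model and the theorems are due. Our Proposition 1 is the first phase of their Proposition 1, in continuous time. Their App. B.4 proves the bound (5) along the diagonal NGF trajectory. We use it on a whole ball, which makes the diagonal form unnecessary.

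Other work compares these optimizers in different models or by different criteria. Wang et al. (2025) and Li et al. (2026) study associative memories with unequal frequencies. Lezane et al. (2026) bound the time that several flows take to leave a majority-dominated region.

**Training Dynamics.** The mode-by-mode method behind the original proof comes from Saxe et al. (2013) and Gidel et al. (2019). Dragutinović et al. (2026) apply it to spectral flow in linear networks. Shulgin et al. (2026) analyze polar updates on matrix quadratics, mainly under line search.

**Gradient Size and Class Frequency.** Anand et al. (1993) and Francazi et al. (2022) trace slow minority learning to the dominance of majority gradients. Kim & Kim (2019) observe that the norms of classifier rows track class frequencies. Kunstner et al. (2024) compute row gradients for a softmax model and separate gradient flow from sign descent on one-hot inputs. Lemma 2.1 expresses the same intuition through the standard energy estimate for a dissipative linear equation. Our contribution is the observation that this estimate suffices for the theorems.

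## C Limitations and Open Questions

Like the original results, ours concern population squared loss, zero initialization and times up to $t^\star$. They compare flows at equal times, so they depend on the relative step sizes, which $\Gamma$ records in (4). They also depend on the scale of the inputs: rescaling $x$ changes $\mu p_m$ but not $\mathsf{SNR}$, which is the source of the counterexample in App. A.1. We do not treat deep linear models. We leave open whether an upper bound like (3) holds over a comparable horizon for correlated means or anisotropic noise.
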